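# The Hardness of Forecasting Unbounded Ergodic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional mean of a bounded ergodic time series can be learned from one sample path, in the sense that the average error tends to zero almost surely. For unbounded series under absolute error, Morvai and Weiss (2011) showed that a finite mean is not enough and that an $L\log L$ moment is. We close this gap by proving that $L\log L$ is necessary. It is necessary for each continuous marginal law separately, even if the forecaster knows that law and the process is one-dependent. More generally, a single series test decides which almost sure rates, from the Cesàro rate upwards, are attainable in each $\ell_p$ norm. For the error at individual times we find the exact minimax constant, and show that a forecast which ignores the data attains it. Finally, we construct one scheme that achieves every rate passing the test. The same scheme learns the conditional mean given the infinite past under a finite mean alone.

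## 1 INTRODUCTION

A forecaster who sees $X_0,\dots,X_{n-1}$ would like to know the conditional mean of $X_n$. Cover (1975) asked whether this can be learned when the process is only known to be stationary and ergodic. The error cannot be made to vanish at all large times, even for binary data (Bailey, 1976; Ryabko, 1988). For bounded data, however, its time average can.

Many series of interest are unbounded, and a line of work has sought the weakest moment condition under which the positive result survives (Nobel, 2003; Györfi and Ottucsák, 2007; Morvai and Weiss, 2011). For the $p$-th power of the error with $p>1$, Morvai and Weiss showed that a $p$-th moment suffices. For $p=1$ they showed that $\mathbb E|X_0|<\infty$ does not suffice, while $\mathbb E|X_0|\log^+|X_0|<\infty$ does. These statements leave open where the threshold lies, how large the error becomes below it, and whether mixing would lower it.

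We answer all three questions. The obstacle is a family of rare spikes. A spike can move the conditional mean long before one of its kind has been observed, and until then the data carry no information about its sign. Our contributions are:

- The exact minimax constant for the error at individual times, for every continuous marginal and every nondecreasing normalisation.
- A necessary and sufficient series test for cumulative $\ell_p$ error. It shows that $L\log L$ is the exact threshold for average absolute error.
- Lower bounds that use only one-dependent processes, so that no assumption on the decay rate of mixing coefficients improves either result.
- One scheme that attains every rate passing the test, and that tracks the infinite-past conditional mean of every integrable ergodic process.

## 2 BACKGROUND AND NOTATION

### 2.1 Notation

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is real-valued, stationary and ergodic. Its marginal distribution function $F$ has a finite mean. Let $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and $\mathcal G_n=\sigma(X_t:t\le n)$, and put

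$$m_n=\mathbb E[X_n\mid\mathcal F_{n-1}],\qquad M_n=\mathbb E[X_n\mid\mathcal G_{n-1}].$$

A **scheme** is a sequence of Borel functions $h_n=h_n(X_0,\dots,X_{n-1})$. We write $\|a\|_{p,n}=(\sum_{i=1}^n|a_i|^p)^{1/p}$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$.

Let $\mathcal E(F)$ be the set of stationary ergodic processes with marginal $F$. Let $\mathcal B(F)\subset\mathcal E(F)$ consist of those of the form $X_t=f(\omega_t,\omega_{t+1})$ with $(\omega_t)$ i.i.d. Such a process is one-dependent: $(X_t)_{t\le0}$ is independent of $(X_t)_{t\ge2}$.

### 2.2 Objectives and Assumptions

The classical goal is

$$\frac1n\sum_{i=1}^n|h_i-m_i|^p\longrightarrow0\quad\text{almost surely.}\tag{1}$$

We ask more generally how $|h_n-m_n|$ and $\|h-m\|_{p,n}$ compare with a positive nondecreasing sequence $b_n$. Goal (1) corresponds to $b_n=n^{1/p}$.

Our upper bounds hold for all $F$. Our lower bounds take $F$ continuous, and they allow the scheme to depend on $F$, $p$ and $b$.

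### 2.3 Related work on estimating $m_n$

Ornstein (1978) solved the backward problem of estimating $M_0$ from a growing past for finite alphabets. Algoet (1992, 1999) treated real-valued processes. Györfi, Lugosi and Morvai (1999) obtained forward schemes by aggregating experts, and we also use that method. The strongest earlier result we know on (1) for unbounded processes is that of Morvai and Weiss (2011). Its positive part is the case $b_n=n^{1/p}$ of Theorem 3.3(a).

The known lower bounds hide an undecided value behind a rare state and use the first visit to that state. See Ryabko (1988) and the exposition by Györfi, Morvai and Yakowitz (1998). We keep this idea.

The role of $L\log L$ in martingale theory is classical. Blackwell and Dubins (1963) used nested tail events to make conditional expectations large. Elton (1981) showed that $L\log L$ is the exact condition in the strong law for identically distributed martingale differences. By Birkhoff's theorem his counterexamples cannot be stationary. We realise nested tail events in the natural filtration of a stationary process, using the standard cryptographic device of additive secret sharing.

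## 3 THE HARDNESS OF FORECASTING

### 3.1 Limits at Individual Times

Let $Q$ be the quantile function of $F$.

**Definition 3.1.** For $0<u<1/2$ and $w>0$, let

$$\Delta(u)=\frac{Q(1-u)-Q(u)}2,\qquad \Gamma(w)=\int_0^{1/2}\Delta(u)\,\mathbf 1\{\Delta(u)>w\}\,du.$$

The **critical constant** of $F$ and $b$ is

$$c(F,b)=\inf\Big\{\varepsilon>0:\sum_n\frac{\Gamma(\varepsilon b_n)}{b_n}<\infty\Big\}\in[0,\infty].$$

**Theorem 3.2.** *Let $b$ be positive and nondecreasing.*

*(a) There are constants $a_n$ such that, for every $X\in\mathcal E(F)$,*

$$\limsup_n\frac{|a_n-m_n|}{b_n}\le c(F,b)\quad\text{a.s.}$$

*(b) If $F$ is continuous, then for every scheme $h$ there is an $X\in\mathcal B(F)$ with*

$$\limsup_n\frac{|h_n-m_n|}{b_n}\ge c(F,b)\quad\text{a.s.}$$

So once the marginal is known, the observations do not improve the worst-case constant at all.

To prove (b), we cut the tails of $F$ into levels. A level holds spikes of size about $v$ and probability $\pi$. We arrange that a past of length $n$ raises an alarm for this level with probability about $\pi v/b_n$. Given the alarm, a spike follows with probability about $b_n/v$, so the conditional mean moves by about $b_n$. The direction of the move is set by a hidden bit, which has no effect on the data until a spike of that level occurs.

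The same level can be used at every $n$ with $b_n<v$. For $b_n=n$, its alarm probabilities add up to about $\pi v\log v$. This is the source of the logarithm.

### 3.2 Limits on Cumulative Error

**Theorem 3.3.** *Let $1\le p<\infty$, let $b_n/n^{1/p}$ be positive and nondecreasing, and put*

$$S(F,b)=\sum_{n\ge1}\frac{\mathbb E[\,|X_0|\,;\,|X_0|>b_n]}{b_n}.$$

*(a) If $S(F,b)<\infty$, the scheme $\hat h$ of Section 4 satisfies $\|\hat h-m\|_{p,n}/b_n\to0$ a.s. for every $X\in\mathcal E(F)$. This scheme does not depend on $F$, $p$ or $b$.*

*(b) If $S(F,b)=\infty$ and $F$ is continuous, then for every scheme $h$ there is an $X\in\mathcal B(F)$ with $\limsup_n|h_n-m_n|/b_n=\infty$ a.s. In particular, $\limsup_n\|h-m\|_{p,n}/b_n=\infty$ a.s.*

### 3.3 Implications for Moment Conditions

**Corollary 3.4.** *Take $p=1$.*

*(a) Let $F$ be continuous. Some scheme satisfies (1) on all of $\mathcal E(F)$ if and only if $\int|x|\log^+|x|\,dF<\infty$. The same holds for $\mathcal B(F)$.*

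*(b) Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. Some scheme satisfies (1) for all integrable stationary ergodic processes with $\mathbb E\Phi(|X_0|)<\infty$ if and only if*

$$\liminf_{x\to\infty}\frac{\Phi(x)}{x\log x}>0.$$

*(c) Let $b_n/n$ be positive and nondecreasing. Some scheme has $\sum_{i\le n}|h_i-m_i|=o(b_n)$ a.s. for all integrable stationary ergodic processes if and only if $\sum_n1/b_n<\infty$.*

Part (b) says that the moment condition of Morvai and Weiss cannot be weakened. By part (c), under a finite mean alone the average error can be kept at $o(\log^{1+\eta}n)$ for every $\eta>0$, but not at $O(\log n)$.

## 4 BUDGETED FORECASTS AND OPTIMAL ERROR BOUNDS

Our scheme has two parts. A pilot forecast is accurate at most times. A budget then rejects it whenever the forecasts would acquire heavier tails than the data.

For two sequences, write $a\approx a'$ if the set $\{i:|a_i-a_i'|>\eta\}$ has density zero for every $\eta>0$.

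### 4.1 A Pilot Forecast

Enumerate as $f_1,f_2,\dots$ the finite rational combinations of indicators of rational boxes in finitely many past coordinates. For every process these are dense in $L^1(\mathcal G_{-1})$. Let $f_{r,i}=f_r(X_{i-1},X_{i-2},\dots)$, set to zero for the finitely many $i\ge1$ at which it needs unobserved values.

Put $e(a)=(1,a)/\sqrt{1+a^2}$. On the block $2^k\le i<2^{k+1}$, with $k\ge2$, let $Y_i$ be $X_i$ clipped to $[-k,k]$. Run exponential weights on the experts $r\le k$, with the spherical scores $\langle e(f_{r,i}),(1,Y_i)\rangle$ as gains. Let $\bar e_i$ be the weighted average of the vectors $e(f_{r,i})$, formed before $X_i$ is seen. Its first coordinate is positive. Define

$$g_i=\bar e_{i,2}/\bar e_{i,1},\qquad g_1=g_2=g_3=0.$$

**Proposition 4.1.** *For every integrable stationary ergodic process, $g\approx M$ and $m\approx M$ a.s.*

### 4.2 The Tail Budget

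Set $\hat h_n=g_n$ if, for every integer $K\ge0$,

$$(|g_n|-K-1)_++\sum_{i=1}^{n-1}(|\hat h_i|-K-1)_+\le2\sum_{i=1}^{n-1}(|X_i|-K)_+.\tag{2}$$

Otherwise set $\hat h_n=0$.

**Proposition 4.2.** *For all $n$, all $K\ge0$ and all $1\le p<\infty$,*

$$\sum_{i=1}^n(|\hat h_i|-K-2)_+^p\le2\sum_{i=1}^n(|X_i|-K)_+^p.\tag{3}$$

*Moreover, $\hat h\approx M$ a.s. for every integrable stationary ergodic process.*

These two propositions lead to Theorem 3.3(a). They also give the following.

**Theorem 4.3.** *For every integrable stationary ergodic process, $\frac1n\sum_{i\le n}|\hat h_i-M_i|\to0$ a.s.*

Thus the conditional mean given the infinite past, most of which is never seen, is easier to learn than the conditional mean given the observed past.

## 5 EXAMPLES

### 5.1 Error at Individual Times

Theorem 3.2 gives the following exact constants.

| Marginal | $b_n$ | $\Gamma(w)$ | $c(F,b)$ |
|---|---|---|---|
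| Uniform on $[0,1]$ | $1$ | positive exactly when $w<1/2$ | $1/2$ |
| Standard normal | $\sqrt{\log(n+1)}$ | $e^{-w^2/2}/\sqrt{2\pi}$ | $\sqrt2$ |
| Standard exponential | $\log(n+1)$ | of order $we^{-2w}$ for large $w$ | $1/2$ |

The first row is an impossibility theorem of Bailey's type for one-dependent processes. It has the best possible constant and holds with probability one.

### 5.2 Heavy Tails

Let $F$ be continuous, with $\mathbb P(|X_0|>x)$ of order $1/(x\log^\beta x)$ for some $\beta>1$. The mean is finite, but (1) with $p=1$ is attainable exactly when $\beta>2$.

For $\beta\le2$, apply Theorem 3.3(b) to $h=0$. This gives a process with $\limsup|m_n|/n=\infty$, while $X_n/n\to0$. The true conditional mean therefore has unbounded average loss $\frac1n\sum_{i\le n}|X_i-m_i|$. By Theorem 4.3, the average loss of $\hat h$ on the same process converges to the finite value $\mathbb E|X_0-M_0|$.

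## 6 CONCLUSION

The exact moment condition for learning the conditional mean of an ergodic time series in average absolute error is $L\log L$. It is one case of a series test covering all $\ell_p$ norms, and the worst case is already one-dependent. Our lower bounds for a prescribed marginal use its continuity. This does not restrict the results on moment classes, but we have not determined what happens for each fixed marginal with atoms.

## A Hardness of Forecasting

### A.1 A Process That Releases Information on Schedule

**Lemma A.1.** *Let $(Z_t)$ be i.i.d. in a standard Borel space. Let $\varphi_2,\varphi_3,\dots$ be countably-valued measurable maps such that $\varphi_d$ is a function of $\varphi_{d+1}$. Let $\chi(Z_t)$ take values in a countable family of disjoint subintervals of $(0,1)$, taking each with probability equal to its length.*

*Then there are i.i.d. variables $\omega_t$, with $Z_t$ a coordinate of $\omega_t$, and a process $U_t=f(\omega_t,\omega_{t+1})$ such that, up to null sets:*

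1. *$U_t$ is uniform on $(0,1)$ and lies in $\chi(Z_t)$.*
2. *For $n\ge2$, $\varphi_n(Z_n)$ is a function of $U_0,\dots,U_{n-1}$.*
3. *For $n\ge2$, the law of $Z_n$ given $U_0,\dots,U_{n-1}$ is its law given $\varphi_n(Z_n)$.*

*Proof.* Embed the range of each $\varphi_d$ in the group $\mathbb T=\mathbb R/\mathbb Z$. Let $\omega_t$ consist of $Z_t$ and independent uniform pads $P_{t,d,i}\in\mathbb T$, for $d\ge2$ and $1\le i<d$. Put $P_{t,d,0}=\varphi_d(Z_t)$ and $P_{t,d,d}=0$. Define the shares

$$C_{t,d,i}=P_{t+1,d,i-1}-P_{t,d,i},\qquad d\ge2,\ 1\le i\le d.$$

They telescope:

$$\sum_{i=1}^dC_{n-i,d,i}=\varphi_d(Z_n).\tag{4}$$

Fix $t$. Given $Z_t$ and $\omega_{t+1}$, the shares with $i<d$ are i.i.d. uniform, because each contains its own pad $P_{t,d,i}$. The remaining shares $C_{t,d,d}=P_{t+1,d,d-1}$ are distinct pads of $\omega_{t+1}$. So $C_t=(C_{t,d,i})_{d,i}$ is an i.i.d. uniform array independent of $Z_t$.

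Interleaving binary digits turns $C_t$ into one uniform variable on $(0,1)$, invertibly off a null set. Let $U_t$ be the image of this variable under the increasing affine map onto $\chi(Z_t)$. This proves property 1. Also $\sigma(U_t)=\sigma(\chi(Z_t),C_t)$ up to null sets, so (4) with $d=n$ proves property 2.

For property 3, let group $s$ consist of $Z_s$ and the pads $P_{t,d,i}$ with $t+i=s$. The groups are independent, and $C_{t,d,i}$ is a function of group $t+i$. Hence $\sigma(U_0,\dots,U_{n-1})$ is generated by variables from groups other than $n$, together with the shares

$$C_{n-i,d,i},\qquad d\ge2,\ 1\le i\le\min(d,n).$$

Given $Z_n$, these shares are independent across $d$. For $d>n$ they are i.i.d. uniform, since each successive one brings in a new pad. For $d\le n$ they are uniform subject to (4). Their conditional law therefore depends on $Z_n$ only through $\varphi_n(Z_n)$. Together with property 2, this proves property 3. ∎

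### A.2 Spikes of Hidden Sign

**Proposition A.2.** *Let $F$ be continuous. Let $w_n$ be positive and nondecreasing, with $\sum_n\Gamma(w_n)/w_n=\infty$. For every scheme $h$ there is an $X\in\mathcal B(F)$ such that, almost surely, $|h_n-m_n|\ge w_n$ infinitely often.*

*Proof.* **Step 1: levels.** Since $F$ is continuous, $F(Q(u))=u$. So $Q$ is strictly increasing, and $\Delta$ is positive and decreasing. It is integrable because $F$ has a finite mean. Choose $u_0\in(0,1/2)$ with

$$2\int_0^{u_0}\max\{1,\Delta(u)/w_1\}\,du\le1.\tag{5}$$

Let $N(u)=\#\{n\ge1:w_n<\Delta(u)\}$, which may be infinite. Partition $(0,u_0)$ according to the value of

$$\big(\lfloor1/u\rfloor,\ \lfloor\log_2\Delta(u)\rfloor,\ N(u)\big).$$

By monotonicity, the parts are countably many intervals. Call those of positive length the levels $I_1,I_2,\dots$. Each level is bounded away from zero.

Let $\pi_j=|I_j|$ and $v_j=\inf_{I_j}\Delta$, and let $N_j$ be the value of $N$ on $I_j$. Then $v_j\le\Delta\le2v_j$ on $I_j$. Also, $n\le N_j$ holds exactly when $\Delta>w_n$ on $I_j$. Put

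$$\rho_{j,n}=\pi_j\max\{1,v_j/w_n\}.$$

This is nonincreasing in $n$ and at least $\pi_j$. It equals $\pi_jv_j/w_n$ when $n\le N_j$.

**Step 2: the processes.** Define the law of $Z=(L,\sigma,T)$ as follows. For each $j\ge1$ and $s\in\{-,+\}$, let $\mathbb P(L=j,\sigma=s,T\in\cdot)$ be Lebesgue measure on $[0,\rho_{j,1}]$. By (5), these masses total at most one. Give the remaining mass to one point with $L=0$.

Say that $Z$ is a *spike of level $j$* if $L=j\ge1$ and $T\le\pi_j$. For such a spike, let $\chi(Z)=I_j$ if $\sigma=-$, and $\chi(Z)=1-I_j$ if $\sigma=+$. If $Z$ is not a spike, let $\chi(Z)=[u_0,1-u_0]$. Each interval is taken with probability equal to its length. Let

$$\varphi_d(Z)=\big(L,\ \sigma,\ (\mathbf 1\{T\le\rho_{L,k}\})_{1\le k\le d}\big)$$

when $L\ge1$, and let $\varphi_d(Z)=0$ when $L=0$. Let $U$ be the process given by Lemma A.1.

For a key $\kappa\in\{0,1\}^{\mathbb N}$, define $R_\kappa(u)=1-u$ on each set $I_j\cup(1-I_j)$ with $\kappa_j=1$, and $R_\kappa(u)=u$ elsewhere. This is a measure-preserving involution of $(0,1)$. Hence

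$$X_t^\kappa=Q(R_\kappa(U_t))$$

belongs to $\mathcal B(F)$. Since $Q\circ R_\kappa$ is injective, the filtration $\mathcal F_n=\sigma(U_0,\dots,U_n)$ is the same for every key. Note that $X_t^\kappa$ depends on $\kappa_j$ only if $Z_t$ is a spike of level $j$.

Write $X^{(0)},X^{(1)}$ for the processes with the two constant keys, and $m^{(0)},m^{(1)}$ for their conditional means. For $n\ge2$, the variable $L_n$ is $\mathcal F_{n-1}$-measurable. So, with the convention $\kappa_0=0$, a jointly measurable version of the conditional mean of $X_n^\kappa$ is

$$m_n^\kappa=m_n^{(\kappa_{L_n})}.\tag{6}$$

**Step 3: alarms.** Say that level $j$ has an *alarm* at time $n$ if

$$2\le n\le N_j,\qquad L_n=j,\qquad T_n\le\rho_{j,n}.$$

This event is determined by $\varphi_n(Z_n)$. By Lemma A.1, on this event the probability of a spike given $\mathcal F_{n-1}$ is $\pi_j/\rho_{j,n}=w_n/v_j$.

Without a spike, $X_n^{(1)}-X_n^{(0)}=0$. With a spike of level $j$, this difference is at least $2v_j$ if $\sigma_n=-$, and at most $-2v_j$ if $\sigma_n=+$. The sign $\sigma_n$ is $\mathcal F_{n-1}$-measurable. Therefore, at every alarm,

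$$|m_n^{(1)}-m_n^{(0)}|\ge2w_n.\tag{7}$$

Let $A$ be a finite set of levels. These levels all avoid some interval $(0,a)$ with $0<a<u_0$. The events that a level outside $A$ has an alarm at time $n$ are independent over $n\ge2$. Their probabilities are

$$2\sum_{j\notin A:\ n\le N_j}\frac{\pi_jv_j}{w_n}\ \ge\ \frac1{w_n}\int_0^a\Delta\,\mathbf 1\{\Delta>w_n\}\,du\ \ge\ \frac{2a\,\Gamma(w_n)}{w_n}.$$

The last step uses that the integrand is nonincreasing. By the second Borel–Cantelli lemma, some level outside $A$ has an alarm almost surely. There are only countably many such $A$. Hence, almost surely, infinitely many levels have an alarm.

**Step 4: the key cannot be guessed.** Fix a realisation of $(\omega_t)$ for which the conclusions of Step 3 hold. Among the levels that have an alarm, discard $L_0$ and $L_1$. List the others as $j_1,j_2,\dots$, in the order of their first alarms $n_1<n_2<\cdots$.

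For $l\ge i$, no spike of level $j_l$ occurs at a time $0\le t<n_i$. For $t\in\{0,1\}$ this holds because $L_0$ and $L_1$ were discarded. For $t\ge2$ we have $t<n_l\le N_{j_l}$, so such a spike would be an alarm before $n_l$. Thus $h_{n_i}$ does not depend on $\kappa_{j_i},\kappa_{j_{i+1}},\dots$.

Now draw the bits of $\kappa$ by independent fair coin tosses. First reveal the bits outside $\{j_1,j_2,\dots\}$. Then reveal $\kappa_{j_1},\kappa_{j_2},\dots$ in turn. The forecast $h_{n_i}$ is fixed before $\kappa_{j_i}$ is revealed. By (6), the error at time $n_i$ is determined once that bit is revealed. By (7), it is at least $w_{n_i}$ with conditional probability at least $1/2$. So this happens for infinitely many $i$, almost surely.

By Fubini's theorem, for almost every key $\kappa$ the process $X^\kappa$ has the required property. ∎

### A.3 Proof of Theorem 3.2

Write $c=c(F,b)$.

**(a)** We may assume $c<\infty$. We first show that for each $w>0$ there is a number $a(w)$ with

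$$\mathbb E(|X_0-a(w)|-w)_+\le2\Gamma(w).\tag{8}$$

The intervals $[Q(u),Q(1-u)]$ are nested, contain $Q(1/2)$, and have half-length $\Delta(u)$. Let $I$ be the smallest closed interval that contains $Q(1/2)$ and all those with $\Delta(u)\le w$. Let $a(w)$ be its midpoint.

If $\Delta(u)\le w$, then $Q(u)$ and $Q(1-u)$ are both within $w$ of $a(w)$. If $\Delta(u)>w$, then $a(w)$ lies between them, so their distances to it add up to $2\Delta(u)$. Integrating over $u\in(0,1/2)$ gives (8).

Choose $r_1<r_2<\cdots$ with

$$\sum_{n\ge r_k}\Gamma\big((c+1/k)b_n\big)/b_n\le2^{-k}.$$

Put $\varepsilon_n=c+1/k$ for $r_k\le n<r_{k+1}$, and $\varepsilon_n=c+1$ for $n<r_1$. Let $a_n=a(\varepsilon_nb_n)$. By Jensen's inequality and (8),

$$\sum_n\mathbb E\Big(\frac{|m_n-a_n|}{b_n}-\varepsilon_n\Big)_+<\infty.$$

The random terms therefore tend to zero almost surely. Since $\varepsilon_n\to c$, the claim follows.

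**(b)** We may assume $c>0$. Take $0<\varepsilon_1<\varepsilon_2<\cdots$ tending to $c$. For each $k$, the series $\sum_n\Gamma(\varepsilon_kb_n)/(\varepsilon_kb_n)$ diverges. So we can split the positive integers into consecutive finite blocks such that the $k$-th series has sum at least one on the $k$-th block.

Put $w_n=\varepsilon_kb_n$ on that block. Then $w$ is nondecreasing, $\sum_n\Gamma(w_n)/w_n=\infty$ and $w_n/b_n\to c$. Apply Proposition A.2. ∎

### A.4 Proof of Theorem 3.3(b)

By Theorem 3.2(b), it suffices to show that $c(F,b)<\infty$ implies $S(F,b)<\infty$.

Let $H(t)=\mathbb E[|X_0|;|X_0|>t]$ and $\mu=Q(1/2)$, and take $t>2|\mu|$. If $x\in\{Q(u),Q(1-u)\}$ and $|x|>t$, then $2\Delta(u)\ge|x-\mu|\ge|x|/2$. Integrating over $u\in(0,1/2)$ gives $H(t)\le8\Gamma(t/4)$.

Suppose $\sum_n\Gamma(\varepsilon b_n)/b_n<\infty$. Choose an integer $C\ge1$ with $C^{1/p}\ge4\varepsilon$. Then $b_{Cn}\ge C^{1/p}b_n$, so for large $n$,

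$$\frac{H(b_{Cn})}{b_{Cn}}\le\frac{8\,\Gamma(\varepsilon b_n)}{b_n}.$$

The sequence $H(b_n)/b_n$ is nonincreasing, and it is summable along the multiples of $C$. Hence it is summable. ∎

## B Budgeted Forecasts

### B.1 Proof of Proposition 4.1

Write $\operatorname{Av}_k$ for the average over $2^k\le i<2^{k+1}$. Birkhoff's theorem applies to these averages by taking differences of partial sums.

We use the following bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $N$ experts, $n$ rounds and a loss in $[0,1]$ that is convex in the forecast, exponential weights with learning rate $\sqrt{8\ln N/n}$ has regret at most $\sqrt{(n/2)\ln N}$.

Our gains are linear in the forecast vector and lie in $[-2k,2k]$. We rescale them to $[0,1]$ and use this learning rate. Then, for $r\le k$,

$$\operatorname{Av}_k\langle\bar e_i,(1,Y_i)\rangle\ge\operatorname{Av}_k\langle e(f_{r,i}),(1,Y_i)\rangle-4k\sqrt{2^{-k-1}\ln k}.\tag{9}$$

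We claim that $\operatorname{Av}_k\,z_i(Y_i-M_i)\to0$ a.s. whenever $z_i$ is $\mathcal G_{i-1}$-measurable and $|z_i|\le1$. There are two parts to control.

- The martingale part $\operatorname{Av}_k\,z_i(Y_i-\mathbb E[Y_i\mid\mathcal G_{i-1}])$ has second moment at most $k^22^{-k}$, which is summable.
- For $k\ge K$, the remainder is at most $\operatorname{Av}_k\mathbb E[(|X_i|-K)_+\mid\mathcal G_{i-1}]$ in absolute value. This tends to $\mathbb E(|X_0|-K)_+$, which vanishes as $K\to\infty$.

So we may replace $Y_i$ by $M_i$ on both sides of (9), at a cost of $o(1)$ for each fixed $r$. Birkhoff's theorem gives

$$\liminf_k\operatorname{Av}_k\langle\bar e_i,(1,M_i)\rangle\ge\sup_r\mathbb E\langle e(f_r),(1,M_0)\rangle=\mathbb E\sqrt{1+M_0^2}.$$

The equality follows from the density of the $f_r$ and dominated convergence.

Since $|\bar e_i|\le1$,

$$\sqrt{1+M_i^2}-\langle\bar e_i,(1,M_i)\rangle\ \ge\ 1-\langle\bar e_i,e(M_i)\rangle\ \ge\ \tfrac12|\bar e_i-e(M_i)|^2.$$

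The block averages of the right side thus tend to zero, and so do its Cesàro averages.

For every $A,\eta>0$ there is a $\delta>0$ such that $|M_i|\le A$ and $|\bar e_i-e(M_i)|<\delta$ imply $|g_i-M_i|\le\eta$. So $\{i:|g_i-M_i|>\eta\}$ has upper density at most $\mathbb P(|M_0|>A)$. Letting $A\to\infty$ gives $g\approx M$.

The second claim follows from the argument of Maker (1940). Put

$$D_{k,i}=\min\Big\{1,\ \sup_{l\ge k}\big|\mathbb E[X_i\mid X_{i-l},\dots,X_{i-1}]-M_i\big|\Big\}.$$

This is stationary in $i$, and it bounds $\min\{1,|m_i-M_i|\}$ for $i\ge k$. Its averages tend to $\mathbb ED_{k,0}$, which tends to zero by martingale convergence. ∎

### B.2 Proof of Proposition 4.2

By induction on $n$, rule (2) gives, for every integer $K\ge0$,

$$\sum_{i=1}^n(|\hat h_i|-K-1)_+\le2\sum_{i=1}^n(|X_i|-K)_+.\tag{10}$$

For real $t\ge0$, take $K=\lceil t\rceil$ to obtain

$$\sum_{i=1}^n(|\hat h_i|-t-2)_+\le2\sum_{i=1}^n(|X_i|-t)_+.$$

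This is (3) for $p=1$. For $p>1$, integrate it against $p(p-1)(t-K)^{p-2}\,dt$ over $t>K$.

It remains to show that rejections have density zero. Let $\tau(K)=\mathbb E(|X_0|-K)_+$. Since $|\hat h_i|\le|g_i|$, for integers $K'>K$ we have

$$(|\hat h_i|-K-1)_+\le\min\{(|g_i|-K-1)_+,\,K'-K\}+(|\hat h_i|-K'-1)_+.$$

The first term is a bounded Lipschitz function of $g_i$. By Proposition 4.1, Birkhoff's theorem and Jensen's inequality, its averages have a limit of at most $\tau(K)$. By (10), the averages of the second term have upper limit at most $2\tau(K')$. Letting $K'\to\infty$ gives

$$\limsup_n\frac1n\sum_{i=1}^n(|\hat h_i|-K-1)_+\le\tau(K).$$

So if $\tau(K)>0$, the slack in (10) tends to infinity.

Fix $A$, and consider times $n$ with $|M_n|\le A$ and $|g_n-M_n|\le1$.

- If $K\ge A$ or $\tau(K)=0$, then $|M_n|\le K$. The first term of (2) vanishes, and (2) follows from (10).
- For the finitely many other $K$, the first term of (2) is at most $A$. The slack covers it once $n$ is large.

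Rejections therefore have upper density at most $\mathbb P(|M_0|>A)$. Let $A\to\infty$. ∎

### B.3 Proof of Theorem 4.3

For all real $x,y$ and all $K\ge0$,

$$|x-y|\le\min\{|x-y|,2K+2\}+(|x|-K-2)_++(|y|-K)_+.\tag{11}$$

Take $x=\hat h_i$ and $y=M_i$, and average over $i\le n$. By Proposition 4.2 and Birkhoff's theorem, the three averages have upper limits at most $0$, $2\tau(K)$ and $\tau(K)$. Let $K\to\infty$. ∎

### B.4 Proof of Theorem 3.3(a)

We use the classical truncation for strong laws, as in Feller (1946) and Elton (1981). Fix an integer $K\ge0$ and put

$$V_i=|X_i|\,\mathbf 1\{|X_i|>b_i\},\qquad W_i=(|X_i|-K)_+^p\,\mathbf 1\{|X_i|\le b_i\}.$$

Let $\bar V_i$ and $\bar W_i$ be their conditional expectations given $\mathcal F_{i-1}$. Using Jensen's inequality for the second bound,

$$(|X_i|-K)_+\le W_i^{1/p}+V_i,\qquad(|m_i|-K)_+\le\bar W_i^{1/p}+\bar V_i.\tag{12}$$

**Large values.** We have $\mathbb E\sum_i(V_i+\bar V_i)/b_i=2S(F,b)<\infty$. By Kronecker's lemma, $\|V\|_{1,n}$ and $\|\bar V\|_{1,n}$ are $o(b_n)$ a.s. The same then holds for their $\ell_p$ norms.

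**Moderate values.** Let $\nu_i=\min\{k\ge1:b_k\ge|X_i|\}$. Then

$$\mathbb E\nu_0=1+\sum_{k\ge1}\mathbb P(|X_0|>b_k)\le1+S(F,b)<\infty.$$

Since $b_k^p/k$ is nondecreasing,

$$|X_i|^p\le\frac{\nu_i}{k}\,b_k^p\qquad\text{whenever }\nu_i\le k.\tag{13}$$

If $W_i\ne0$, then $\nu_i\le i$. Apply (13) with $k=n$ to get

$$\frac1{b_n^p}\sum_{i=1}^nW_i\le\frac1n\sum_{i=1}^n\nu_i\mathbf 1\{|X_i|>K\}\longrightarrow\theta_K:=\mathbb E[\nu_0;|X_0|>K]\quad\text{a.s.}$$

Apply (13) with $k=i$ to get

$$\sum_i\frac{\mathbb EW_i^2}{b_i^{2p}}\le\mathbb E\sum_{i\ge\nu_0}\frac{\nu_0^2}{i^2}\le2\,\mathbb E\nu_0<\infty.$$

So the martingale $\sum_i(W_i-\bar W_i)/b_i^p$ converges a.s. By Kronecker's lemma, also $\limsup_nb_n^{-p}\sum_{i\le n}\bar W_i\le\theta_K$.

**Combining the bounds.** By (12), both $\|(|X|-K)_+\|_{p,n}/b_n$ and $\|(|m|-K)_+\|_{p,n}/b_n$ have upper limit at most $\theta_K^{1/p}$.

Now take $x=\hat h_i$ and $y=m_i$ in (11). Since $\hat h\approx m$, the first term has $\ell_p$ norm $o(n^{1/p})$, which is $o(b_n)$. Bounding the second term by (3), we obtain

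$$\limsup_n\frac{\|\hat h-m\|_{p,n}}{b_n}\le3\,\theta_K^{1/p}\quad\text{a.s.}$$

Since $\nu_0$ is integrable, $\theta_K\to0$ as $K\to\infty$. ∎

## C Moment Conditions

*Proof of Corollary 3.4.*

**(a)** For $b_n=n$,

$$S(F,b)=\mathbb E\Big[|X_0|\sum_{1\le n<|X_0|}\frac1n\Big].$$

This is finite exactly when $\mathbb E|X_0|\log^+|X_0|<\infty$. Apply Theorem 3.3.

**(b)** If the lower limit is positive, the moment condition implies $L\log L$, and $\hat h$ satisfies (1).

Otherwise, choose $x_k$ for $k\ge1$ with $\log x_k\ge2^k$ and $\Phi(x_k)\le2^{-k}x_k\log x_k$. Spread mass $1/(x_k\log x_k)$ uniformly on $[x_k/2,x_k]$, and spread the remaining mass uniformly on $[0,1]$. This law is continuous. It has a finite mean and a finite $\Phi$-moment, but an infinite $L\log L$ moment. Apply (a).

**(c)** If $\sum_n1/b_n<\infty$, then $S(F,b)<\infty$ for every $F$ with a finite mean, and Theorem 3.3(a) applies.

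Otherwise, choose disjoint finite sets of indices $A_k$ with $\sum_{n\in A_k}1/b_n\ge2^k$. Choose $x_k\ge2$ larger than every $b_n$ with $n\in A_k$. Spread mass $2^{-k}/x_k$ uniformly on $[x_k,x_k+1]$, and spread the remaining mass uniformly on $[0,1]$. This law is continuous and has a finite mean. Each $A_k$ contributes at least one to $S(F,b)$, so Theorem 3.3(b) applies. ∎
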